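# Context and Memory Laws for In-Context TD on $n$ States

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of temporal-difference (TD) evaluation can be replayed from a compressed Transformer context. The worst-case error of $m$ tokens is known to be of order $H/m$ until $m$ reaches the horizon $H=1/(1-\gamma)$. The chains that force this rate, however, have about $H$ states. How much context can a chain with only $n$ states force? We show that the number of tokens needed for error $\epsilon\in[1,H]$ is, up to absolute constants,
$$\min\Big\{n,\ \frac H\epsilon,\ \frac n\epsilon+\sqrt n\,\log\Big(2+\frac{H}{\epsilon\sqrt n}\Big)\Big\}.$$
No reversibility, mixing or sparsity is assumed. We then construct executable contexts that are accurate at every state and depth. Finally, we determine the retained memory up to logarithmic factors: it is $n\min\{n,\,H,\,(H/\epsilon)^{2/3},\,\sqrt n+(n/\epsilon)^{2/3}\}$ bits. This can be polynomially smaller than both the transition matrix and the decoder of the best context.

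## 1 Introduction

In in-context reinforcement learning, a network with frozen weights adapts to a task by processing experience placed in its prompt. For policy evaluation, attention layers can run TD updates on a prompt that holds all observed transitions (Wang et al., 2025; Xie et al., 2026).

Zhao et al. (2026) asked how far this prompt can be compressed while preserving every TD iterate. They identified the exact requirement as a Krylov dimension, which is at most the number of states $n$. They also showed that the minimax error of $m$ tokens is $\Theta(\gamma^m\max\{1,H/m\})$.

However, that minimax ranges over systems of every size. Its hard instances are deterministic rings, which use one state per time step, and they do not fit when $n\ll H$. In this regime the known bounds offer either $H/\epsilon$ snapshots or all $n$ state tokens. They give no compression once the relative error $\epsilon/H$ is below $1/n$. This leads to two questions.

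**(Q1)** *Context forced by $n$ states:* How many tokens are needed when the number of states is limited?

**(Q2)** *Information carried by $n$ states:* How many bits must be retained, and does each necessary token cost about $n$ of them?

Our contributions are as follows.

**1. Context complexity.** We show that limiting the state space replaces $H$ in the minimax rate by $\min\{H,\ n+He^{-\Theta(m/\sqrt n)}\}$. This determines the token count up to absolute constants.

**2. Execution.** For every stochastic matrix, $O(n/\epsilon+\sqrt n\log 2H)$ tokens allow the executors of Zhao et al. (2026) to answer all state–depth queries within $\epsilon$.

**3. Memory complexity.** We determine the retained bits jointly in $n$, $H$ and $\epsilon$, up to logarithms. To that precision, this also settles the dependence on $\gamma$ left open by Zhao et al. (2026, Appendix C.2).

**Table 1.** Worst-case cost of error $\epsilon$. Tokens refer to the stationary norm and bits to the maximum norm. A tilde hides logarithmic factors.

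| Regime | Resource | Zhao et al. (2026) | This paper |
|---|---|---|---|
| $H=n^2,\ \epsilon=\sqrt n$ | tokens | at most $n$ | $\Theta(\sqrt n\log n)$ |
| $H=n^2,\ \epsilon=\sqrt n$ | bits | $\tilde O(n^2)$ | $\tilde\Theta(n^{3/2})$ |
| $H=n,\ \epsilon=1$ | tokens | $\Theta(n)$ | $\Theta(n)$ |
| $H=n,\ \epsilon=1$ | bits | $\tilde O(n^2)$ | $\tilde\Theta(n^{5/3})$ |

## 2 Related Work

**Compression of Markov Dynamics.** Zhao et al. (2026) is the closest work, and we use its error criteria and executors. It also proves faster rates for reversible chains. Fornace and Lindsey (2025) compress reversible chains with an error controlled by a Nyström approximation. Rational approximation gives low numerical rank when spectra or numerical ranges are well separated (Beckermann and Townsend, 2017). Our bounds require none of this structure.

**Markov Chains as Clocks.** An absorption time with $n$ exponential phases has relative standard deviation at least $n^{-1/2}$ (Aldous and Shepp, 1987). Signed linear models of order $m$ achieve $\tilde O(1/m)$ (Battagliola and Peralta, 2026). These facts about a single delay suggest the scale $m\approx\sqrt n$. We treat the whole value vector at all depths, where many time scales and exact periodicity both contribute.

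**Directed Laplacians and Matrix Phases.** Dmitriev and Dynkin (1946) confined the eigenvalues of $I-P$ to a sector. Cohen et al. (2016) used cycle decompositions to show that an Eulerian Laplacian, normalized by its symmetric part, has Frobenius norm $O(n)$. This gives $\sigma_j=O(n/\sqrt j)$ for its singular values. We need $\sigma_j=O(n/j)$ and prove it. We also use the theory of matrix phases (Horn and Steinberg, 1959; Wang et al., 2020; Zhao et al., 2022). Other borrowed tools are credited where they appear.

## 3 Preliminaries

**Reinforcement Learning Setting.** A system consists of a row-stochastic matrix $P\in\mathbb R^{n\times n}$ and a reward $r\in\mathbb R^n$. For $\gamma\in(0,1)$, put
$$T=\gamma P,\qquad H=\frac1{1-\gamma},\qquad x_j=T^jr,\qquad v_\ell=\sum_{0\le j<\ell}x_j .$$
When $(P,r)$ is the empirical model of a batch covering every state, the $v_\ell$ are the iterates of visitation-normalized batch TD(0). We write $\|f\|_\mu^2=\sum_i\mu_i|f_i|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

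An $m$-dimensional context outputs $D\sum_{j<\ell}s_j$, with a shared decoder $D\in\mathbb R^{n\times m}$ and coefficients $s_j\in\mathbb R^m$. Its best error is therefore the Kolmogorov width of the trajectory.

**Definition 3.1 (Finite-state minimax error).**
$$\mathfrak E^{(n)}_m(\gamma)=\sup_{(P,r,\mu)}\ \inf_{\dim\mathcal U\le m}\ \sup_{\ell\ge0}\ \frac{\operatorname{dist}_\mu(v_\ell,\mathcal U)}{\|r\|_\mu}.$$
The outer supremum is over covered empirical systems with at most $n$ states, $r\ne0$, and a strictly positive stationary distribution $\mu$.

Theorem 4.5 of Zhao et al. (2026) gives
$$\mathfrak E^{(n)}_m(\gamma)\le e^2\gamma^m\max\{1,H/m\},\tag{1}$$
and shows that this order is attained after taking the supremum over $n$.

**Definition 3.2 (Retained bits; Zhao et al., 2026).** For public $n,\epsilon,\gamma$, let $B_n^*(\epsilon,\gamma)$ be the least $B$ with the following property. Every $n$-state system with $\|r\|_\infty\le1$ has a $B$-bit code from which a fixed decoder recovers all $v_\ell(i)$ within $\epsilon$.

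## 4 Context and Memory Complexity on $n$ States

### 4.1 Approximation with a Limited State Space

We first answer (Q1). For $a>0$, define the reduced horizon
$$H_a=\min\{H,\ n+He^{-am/\sqrt n}\}.$$

**Theorem 4.1 (Finite-state law).** For all $1\le m\le n/4$ and $\gamma\in(0,1)$,
$$c\,\gamma^m\max\{1,H_C/m\}\ \le\ \mathfrak E^{(n)}_m(\gamma)\ \le\ C\,\gamma^m\max\{1,H_c/m\}.$$

For $H\gg n$ there are three regimes. Up to $m\approx\sqrt n$, the error is $H/m$, as it is without a limit on the states. It then falls exponentially in $m/\sqrt n$. Eventually it meets the term $n/m$, which comes from periodic motion and does not depend on the horizon.

**Corollary 4.2 (Token count).** For $1\le\epsilon\le H$, the least $m\ge1$ with $\mathfrak E^{(n)}_m(\gamma)\le\epsilon$ is
$$\Theta\Big(\min\Big\{n,\ \frac H\epsilon,\ \frac n\epsilon+\sqrt n\,\log\Big(2+\frac H{\epsilon\sqrt n}\Big)\Big\}\Big).$$
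The lower bound also holds when error and reward are measured in the maximum norm.

The upper bound uses two kinds of tokens. Snapshots of a smoothed trajectory, taken at depths in geometric progression with ratio $1+\Theta(n^{-1/2})$, capture everything that varies slowly in $\log\ell$. The remaining tokens capture oscillations that persist for many periods, and we show that $n$ states support few of these. Since $T$ may be far from normal, we do not use its eigenvectors. These tokens are instead the leading singular vectors of the imaginary power $(I-T)^{-\mathrm i\sqrt n}$.

The lower bound uses many small lazy rings whose speeds form a geometric progression. The proofs are in Appendices A–C.

### 4.2 Executing the Compressed Context

A small subspace alone does not supply the coefficients $s_j$. The stationary norm can also hide errors at rare states. The next result addresses both points and allows transient states.

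**Theorem 4.3 (Execution).** Let $\epsilon>0$. Every $n$-state system with $\|r\|_\infty\le1$ has a context of dimension
$$m=O\big(\min\{n,\ n/\epsilon+\sqrt n\log 2H\}\big)$$
whose output satisfies $\sup_\ell\|\tilde v_\ell-v_\ell\|_\infty\le\epsilon$. It retains $O(nm)$ real registers. It is run by the depth-counter executor of Zhao et al. (2026) up to a public depth, and by their time-invariant executor afterwards.

By Corollary 4.2, this dimension is optimal up to a constant when $H\ge n$ and $1\le\epsilon\le H^{0.9}/\sqrt n$. The proof is in Appendix D.

### 4.3 Retained-Bit Complexity

We now answer (Q2), allowing arbitrary codes.

**Theorem 4.4 (Bit law).** Let $\gamma\ge\frac12$ and $0<\epsilon\le H/2$, and put
$$\Phi=\min\Big\{n,\ H,\ (H/\epsilon)^{2/3},\ \sqrt n+(n/\epsilon)^{2/3}\Big\}.$$
Then
$$c\,n\Phi\ \le\ B_n^*(\epsilon,\gamma)\ \le\ C\,n\Phi\,\log^{C}(2nH+1/\epsilon).$$

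Compared with Corollary 4.2, the terms $H/\epsilon$ and $n/\epsilon$ are raised to the power $2/3$, while $\sqrt n$ is unchanged. The reason is that short-range changes in value can be recovered from a few sampled successors per state. Snapshots every $w$ steps cost about $H/w$ numbers per state. Filling the gaps by sampling costs about $(w/\epsilon)^2$. Balancing the two gives the exponent, and a ring whose reward has a flat spectrum shows that it cannot be improved (Appendix E).

## 5 Conclusion

We determined how the number of states limits the context and memory needed to replay TD evaluation. Beyond about $\sqrt n$ tokens, the contribution of the horizon to the error decays exponentially, and only a periodic term of order $n/m$ remains. Retained bits follow a different law with exponent $2/3$, so storing an optimal context densely can waste a polynomial factor.

## Appendix A. Phases and Imaginary Powers

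Call a positive probability vector $\mu$ *admissible* if $\mu^\top T\le\mu^\top$ entrywise. Positive stationary distributions are admissible. In Appendices A and B, norms, adjoints and singular values refer to $L^2(\mu)$ for a fixed admissible $\mu$, unless stated otherwise. Cauchy–Schwarz gives $|Tf|^2\le\gamma\,T|f|^2$, so $\|T\|\le\sqrt\gamma$. Hence $A=I-T$ has positive definite Hermitian part $S=\operatorname{Re}A$.

### A.1 Singular Values of the Normalized Generator

**Lemma A.1.** For $1\le j\le n$, we have $\sigma_j(S^{-1/2}AS^{-1/2})\le16n/j$.

*Proof.* **A circulation.** Add a vertex $0$ at which all functions vanish. Define edge weights
$$w_{ij}=\mu_iT_{ij}\ \ (i\ne j),\qquad w_{i0}=(1-\gamma)\mu_i,\qquad w_{0j}=\mu_j-(\mu^\top T)_j.$$
They are nonnegative, and inflow equals outflow at each vertex. For real $f,g$,
$$\langle f,Ag\rangle=\sum_{u,v}w_{uv}f(u)\big(g(u)-g(v)\big),\qquad \langle f,Sf\rangle=\tfrac12\sum_{u,v}w_{uv}\big(f(u)-f(v)\big)^2.\tag{2}$$
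For the rest of the proof, use the inner product $\langle f,Sg\rangle$. Let $F_u$ represent evaluation at $u$, so that $F_0=0$. The matrix in the lemma is unitarily equivalent to
$$M=\sum_{u,v}w_{uv}\,F_u\otimes(F_u-F_v).$$
The quantity $R(u,v)=\|F_u-F_v\|^2$ is the effective resistance of the symmetrized network, so it satisfies the triangle inequality (Klein and Randić, 1993). Taking the trace in the second identity of (2) gives Foster's formula, $\sum w_{uv}R(u,v)=2n$.

**Cutting cycles.** Write $w$ as a nonnegative combination of simple directed cycles. Fix an integer $q\ge1$, and mark each vertex independently with probability $1/q$. Cut each cycle at its marked vertices into arcs. A cycle without marks counts as one closed arc with an arbitrary starting point. The vertices of a cycle are distinct, so the arc containing a given edge of that cycle has expected length at most $2q$.

Cut an arc of length $k$ into $\beta=\lceil k/q\rceil$ blocks of at most $q$ edges, with endpoints $z_0,\dots,z_\beta$. Every vertex sequence satisfies
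$$\sum_{i<t}F_{u_i}\otimes(F_{u_i}-F_{u_{i+1}})=F_{u_0}\otimes(F_{u_0}-F_{u_t})+\sum_{0<i<t}(F_{u_i}-F_{u_0})\otimes(F_{u_i}-F_{u_{i+1}}).$$
Apply this first to each block and then to $z_0,\dots,z_\beta$. Summing with the cycle weights gives $M=M_1+M_2+M_3$, with the following parts.

- $M_1$ collects the terms $F_{z_0}\otimes(F_{z_0}-F_{z_\beta})$. Such a term vanishes unless $z_0$ is marked. Thus $\mathbb E\operatorname{rank}M_1\le n/q$.

- $M_2$ collects the remainders of the endpoint sequences. By the triangle inequality for $R$, an arc contributes nuclear norm at most
$$\sum_{0<a<\beta}\sqrt{R(z_0,z_a)R(z_a,z_{a+1})}\le\frac kq\sum_{e\in\text{arc}}R(e).$$
Foster's formula then gives $\mathbb E\|M_2\|_{\rm nuc}\le4n$.

- $M_3$ collects the remainders of the blocks. Let $\Delta$ denote differences along edges. The bilinear form of one block is at most
$$\textstyle(\sum|\Delta f|)(\sum|\Delta g|)\le q\,(\sum|\Delta f|^2)^{1/2}(\sum|\Delta g|^2)^{1/2}$$
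in absolute value. Cauchy–Schwarz and (2) give $\|M_3\|\le2q$.

The number of singular values of $M$ above $4q$ is at most $\operatorname{rank}M_1+\|M_2\|_{\rm nuc}/(2q)$. Taking expectations bounds it by $3n/q$. For $q=\lfloor3n/j\rfloor+1\le4n/j$, this is less than $j$. ∎

### A.2 From Phases to Imaginary Powers

Let $\operatorname{Re}B\succ0$. The *phases* $\varphi_1(B)\ge\dots\ge\varphi_n(B)$ are the arctangents of the eigenvalues of $(\operatorname{Re}B)^{-1/2}(\operatorname{Im}B)(\operatorname{Re}B)^{-1/2}$. They are invariant under congruence, and $B=Y^*\operatorname{diag}(e^{\mathrm i\varphi_j})Y$ for an invertible $Y$.

We use the following theorem (Horn and Steinberg, 1959; see also Wang et al., 2020): *the $p$ largest principal arguments of the eigenvalues of $B$ sum to at most $\sum_{j\le p}\varphi_j(B)$.*

**Lemma A.2.** For $s>0$ and $1\le p\le n$, the matrix $U=e^{-\pi s/2}A^{-\mathrm is}$ satisfies $\sigma_p(U)\le e^{-sp/(32n)}$.

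*Proof.* The singular values in Lemma A.1 are the numbers $1/\cos\varphi_j(A)$. If $\varphi_j(A)\ge0$, at least $j$ of them are at least $1/\cos\varphi_j(A)$, so $\cos\varphi_j(A)\ge j/(16n)$. Hence, for all $j$,
$$\varphi_j(A)\le\frac\pi2-\frac j{16n}.\tag{3}$$

The next step is a special case of the geometric-mean inequality of Zhao et al. (2022). Let $\operatorname{Re}B\succ0$ and
$$X=B^{1/2}=\frac1\pi\int_0^\infty(I+tB^{-1})^{-1}t^{-1/2}\,dt.$$
Then $\operatorname{Re}X\succ0$, so $X=Y^*DY$ with $D=\operatorname{diag}(e^{\mathrm i\varphi_j(X)})$. The matrix
$$X^{-1}BX^{-*}=XX^{-*}=Y^*D^2Y^{-*}$$
is congruent to $B$, and its eigenvalues have arguments $2\varphi_j(X)$. Therefore $2\sum_{j\le p}\varphi_j(B^{1/2})\le\sum_{j\le p}\varphi_j(B)$.

Iterate this inequality from $B=A$, and use $A^t=I+t\log A+O(t^2)$ as $t=2^{-k}\to0$. With eigenvalues in decreasing order, we obtain
$$\sum_{j\le p}\lambda_j(\operatorname{Im}\log A)\le\sum_{j\le p}\varphi_j(A).$$
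Put $Z=-\mathrm i\log A$, so that $\operatorname{Re}Z=\operatorname{Im}\log A$. Exterior powers give
$$\sigma_p(e^{sZ})^p\le\|{\wedge^p}e^{sZ/k}\|^k\ \xrightarrow[k\to\infty]{}\ \exp\Big(s\sum_{j\le p}\lambda_j(\operatorname{Re}Z)\Big).$$
By (3), the last sum is at most $p\,(\pi/2-p/(32n))$. ∎

## Appendix B. The Smoothed Trajectory

Assume $H\ge n$ and $\|r\|_\mu\le1$. Extend $x_j$ and $v_j$ by zero to negative $j$. Fix $1\le\Lambda\le\sqrt n/2$ and set
$$s=\sqrt n,\qquad N=\lceil\pi s\rceil,\qquad b=\Lambda/s,\qquad t_0=\lceil24N/b\rceil,\qquad \eta=He^{-\Lambda}/s.$$
Then $b\le\frac12$, $t_0b=O(s)$ and $t_0=O(H)$.

### B.1 Filters

We use the classical Ehrenpreis construction of cutoffs by repeated convolution. Let $Z$ equal $\frac32$ plus a sum of independent uniform variables, four on $[-\frac1{16},\frac1{16}]$ and $N$ on $[-\frac1{4N},\frac1{4N}]$. Then $Z\in[1,2]$. Its characteristic function $\phi$ satisfies
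$$|\phi(x)|=|\operatorname{sinc}(x/16)|^4\,|\operatorname{sinc}(x/(4N))|^N\le C(1+|x|)^{-4},$$
with an extra factor $e^{-N}$ when $|x|\ge12N$.

For $0<a\le1$, let $\kappa_a(j)=a\,k(aj)$, where $k(x)=\operatorname{Im}\phi(x)/(\pi x)$. With the convention $\hat g(\alpha)=\sum_jg(j)e^{-\mathrm ij\alpha}$, we have $\hat\kappa_a(\alpha)=\Pr(|\alpha|\le aZ)$ on $[-\pi,\pi]$. The filters have three properties.

- **(F1)** $\sum_j\kappa_a(j)=1$ and $\sum_j(1+a|j|)|\kappa_a(j)|\le C$. The terms with $a|j|\ge12N$ contribute at most $Ce^{-N}$ to the latter sum.
- **(F2)** $\sum_j|\kappa_a(j+1)-\kappa_a(j)|\le a\|k'\|_1\le2a\|k\|_1\le C_1a$. This uses Bernstein's inequality, since $k$ has spectrum in $[-2,2]$.
- **(F3)** $\kappa_a*\kappa_{a'}=\kappa_a$ whenever $2a\le a'\le1$.

Define $\bar v=\kappa_b*v$. By (F1), in any norm in which all $\|x_j\|\le1$,
$$\|v_\ell-\bar v_\ell\|\le C/b.\tag{4}$$

### B.2 Width of the Smoothed Trajectory

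**Proposition B.1.** There is a real subspace $\mathcal U$ of dimension at most $C_2\Lambda\sqrt n$ such that $\operatorname{dist}_\mu(\bar v_\ell,\mathcal U)\le C\eta$ for all $\ell\in\mathbb Z$.

*Proof.* Let $p=\lceil96\Lambda s\rceil$. If $p\ge n$, take $\mathcal U=\mathbb R^n$. Otherwise let $\mathcal U$ be spanned by the real and imaginary parts of the top $p$ left singular vectors of $U$ from Lemma A.2, together with snapshots $\bar v_\tau$ specified below.

Fix a real unit vector $y\perp\mathcal U$. Then $\|U^*y\|\le e^{-3\Lambda}$. Put
$$f(\ell)=\langle y,v_\ell\rangle,\qquad \bar f=\kappa_b*f,\qquad M=\sup_\ell|\bar f(\ell)|<\infty.$$
The sequence $\bar f$ vanishes at every snapshot depth. It suffices to prove $M\le C\eta$.

**Step 1: intermediate frequencies.** We claim that
$$|\bar f(\ell)-(\kappa_a*\bar f)(\ell)|\le Ce^{-2\Lambda}/a\qquad\text{if }0<a\le b/2\text{ and }a\ell\ge12N.\tag{5}$$
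Let $d(j)=(\phi(bj)-\phi(aj))/(2\pi\mathrm ij)$, defined by continuity at $0$. Its transform $\hat d(\alpha)=\Pr(aZ<\alpha\le bZ)$ is supported in $[a,2b]$. Also $2\operatorname{Re}d=\kappa_b-\kappa_a$. By (F3), the left side of (5) is at most $2|(d*f)(\ell)|$.

Set $g(t)=\sum_{j<t}d(j)=-\sum_{j\ge t}d(j)$. This sequence is summable, and
$$(d*f)(\ell)=\sum_{j\ge0}g(\ell-j)\langle y,T^jr\rangle .$$
Since $(e^{\mathrm i\alpha}-1)\hat g=\hat d$, the function $\hat g$ is supported in $[a,2b]$ and bounded by $2/a$. Moreover,
$$\sum_{t>\ell}|g(t)|\le\sum_{j>\ell}j|d(j)|\le Ce^{-N}/a .$$
Consequently the power series $G(\zeta)=\sum_{j\ge0}\overline{g(\ell-j)}\,\zeta^j$ satisfies
$$|G(e^{-\mathrm i\alpha})|\le\frac2a\,\mathbf 1\{\alpha\le2b\}+\frac Ca\,e^{-N}\qquad(0<\alpha<2\pi).$$

Now $U=u(T)$ with $u(\zeta)=e^{-\pi s/2}(1-\zeta)^{-\mathrm is}$. The function $1/u$ is bounded and analytic in the unit disc. Because $\arg(1-e^{-\mathrm i\alpha})=(\pi-\alpha)/2$, we have $|u(e^{-\mathrm i\alpha})|=e^{-s\alpha/2}$. Using $sb=\Lambda$ and $N\ge\pi s$, we get $\|G/u\|_{H^\infty}\le Ce^\Lambda/a$. Von Neumann's inequality for the strict contraction $T$ gives
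$$|(d*f)(\ell)|=|\langle U^*y,(G/u)(T)\,r\rangle|\le Ce^{-2\Lambda}/a .$$
This proves (5).

**Step 2: snapshots.** Let $t_1=\max\{t_0,\lceil He^{-\Lambda}\rceil\}$ and $t_2=t_0+\lceil2H\Lambda\rceil$. The following choices do not depend on $y$.

*(i) Depths $\ell<-t_0$.* No snapshots are needed. Since $\|v_j\|\le\max\{j,0\}$, (F1) gives $|\bar f(\ell)|\le Ce^{-N}/b$. This is at most $C\eta$ because $H\ge s^2$.

*(ii) Depths $|\ell|\le t_0$.* Choose $O(s)$ depths so that each $\ell$ is within $1/(4C_1b)$ of one of them. Since $\bar f=\kappa_{2b}*\bar f$, (F2) gives $|\bar f(\ell)|\le M/2$.

*(iii) Depths $t_1\le\ell\le t_2$.* Choose a geometric grid so that each $\ell$ has a snapshot depth $\tau\in[t_1,\ell]$ with $\ell-\tau\le\tau/(24C_1N)$. Since $t_2/t_1\le1+3\Lambda e^\Lambda$, this takes $O(\Lambda s)$ snapshots. Apply (5) at both $\ell$ and $\tau$ with $a=12N/\tau\le b/2$, and then apply (F2). This yields
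$$|\bar f(\ell)|\le C_1a(\ell-\tau)M+Ce^{-2\Lambda}H\Lambda/s\le M/2+C\eta .$$

*(iv) Depths $t_0<\ell<t_1$ or $\ell>t_2$.* We have $\|\bar v_{\ell+1}-\bar v_\ell\|\le\sum_j|\kappa_b(j)|\,\|x_{\ell-j}\|$. On the first range, which may be empty, the path $\bar v$ therefore has length at most $CHe^{-\Lambda}$. On the second, split the sum at $j=t_0$ and use $\|x_t\|\le e^{-t/(2H)}$ with (F1). The length is at most $CH(e^{-\Lambda}+e^{-N})$. Thus $O(s)$ snapshots, spaced by path length, give $|\bar f(\ell)|\le C\eta$ on both ranges.

Altogether $M\le M/2+C\eta$, and $\dim\mathcal U=O(\Lambda s)$. ∎

## Appendix C. Proof of the Finite-State Law

### C.1 The Upper Bound

Padding with zero-reward absorbing states does not change the normalized error, so assume there are exactly $n$ states. We may also assume $C_2\ge1$. If $H<n$ or $m<C_2\sqrt n$, then (1) suffices.

Otherwise take $\Lambda=m/(C_2\sqrt n)$. Proposition B.1 and (4) bound the error by
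$$\frac{C\sqrt n}\Lambda+\frac{CHe^{-\Lambda}}{\sqrt n}\le\frac Cm\big(n+He^{-\Lambda/2}\big).$$
Combine this with (1) and $\gamma^m\ge1-m/H\ge\frac34$. ∎

### C.2 A Ring with a Flat Reward Spectrum

The lower bounds on tokens and on bits share the following instance.

**Lemma C.1.** Let $K$ be a power of two, and let $q,\tau$ be integers with $4K\le q\le\tau\le H$. Suppose that $\tau=q$, or that $q\ge C_3K^2$ for a large absolute constant $C_3$. Consider the ring $\mathbb Z_q$ that advances with probability $\rho=q/\tau$ and otherwise stays put. Let $e_k(x)=e^{2\pi\mathrm ikx/q}$ and $Te_k=\zeta_ke_k$. With all sums over $1\le|k|\le K$:

**(a)** Some reward with $\|r\|_\infty\le1$ has $v_\infty=\sum c_ke_k$ with every $|c_k|\ge\tau/(24K^{3/2})$.

**(b)** All complex coefficients $a_k$ satisfy
$$\frac1\tau\sum_{0\le\ell<\tau}\Big|\sum a_k\zeta_k^\ell\Big|^2\ge\frac1{4e^2}\sum|a_k|^2.$$

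*Proof.* (a) The Rudin–Shapiro signs satisfy $|\sum_{k=1}^K\varepsilon_kz^k|\le\sqrt{2K}$ for $|z|=1$ (Rudin, 1959). Take
$$r(x)=(2K)^{-1/2}\sum_{k=1}^K\varepsilon_k\cos(2\pi kx/q).$$
Then $|c_k|^{-1}=2\sqrt{2K}\,|1-\zeta_k|$, and $|1-\zeta_k|\le1/H+2\pi K/\tau\le8K/\tau$.

(b) Write $\zeta_k=\gamma\exp(2\pi\mathrm ik/\tau+\nu_k)$. If $\tau=q$, then $\nu_k=0$. Otherwise the expansion $\log(1+\rho(e^{\mathrm i\alpha}-1))=\mathrm i\rho\alpha+O(\rho\alpha^2)$ gives $\tau|\nu_k|\le CK^2/q\le\frac14$.

Following Duffin and Eachus (1942), remove the factor $\gamma^\ell\ge1/e$ and expand $e^{\ell\nu_k}$ as a power series. The characters $e^{2\pi\mathrm ik\ell/\tau}$ are orthonormal over $0\le\ell<\tau$. So the leading term has root-mean-square size $\|a\|_2$, and the other terms total at most $(e^{1/4}-1)\|a\|_2\le\|a\|_2/2$. ∎

### C.3 The Lower Bound

All three instances below are doubly stochastic, and $\mu$ is uniform. For fixed $\gamma$ and $\mu$, the width is continuous in $P$. We may therefore replace each instance by a nearby positive rational doubly stochastic matrix, which is the empirical model of a covered batch.

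Each instance has $\|r\|_\mu\le1$. Let $\mathcal U$ have dimension at most $m$ and unnormalized error $\delta$. Then every difference $v_\ell-v_{\ell'}$, including $\ell=\infty$, lies within $2\delta$ of $\mathcal U$.

**Instance I (one rewarded state).** This adapts an instance of Zhao et al. (2026). Let $p=\min\{m,\lfloor H\rfloor\}$. Take a deterministic ring on $m+p$ states, with one rewarded state and $\|r\|_\mu=1$. The vectors $\gamma^{-t}x_t$ for $t<m+p$ are orthonormal, so their squared distances from $\mathcal U$ sum to at least $p$. Hence
$$p\le4\delta^2\gamma^{-2(m+p-1)}\min\{2m,H\}\le8e^2p\,\delta^2\gamma^{-2m},$$
and $\delta\ge c\gamma^m$.

**Instance II (flat spectrum).** Suppose $\min\{n,H\}\ge8m$. Apply Lemma C.1 with $m\le K<2m$ and $q=\tau=\lfloor\min\{n,H\}\rfloor$. The span of the $2K$ modes contains $K$ orthonormal vectors $y$ orthogonal to $\mathcal U$. Apply part (b) to each sequence $\langle y,v_\infty-v_\ell\rangle$ and sum over $y$. This gives $4\delta^2\ge cK\cdot\tau^2/K^3$, so
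$$\delta\ge c\min\{n,H\}/m.$$

These two instances prove the theorem for $H\le n$. For $H>n$ they give $\mathfrak E_m^{(n)}\ge cn/m$. It remains to obtain the exponential term when $H>n$.

**Instance III (rings with geometric speeds).** The spacing below is inspired by the nodes of Newman (1964). Set
$$k=2m,\qquad q=\min\{\lfloor n/k\rfloor,k\},\qquad\theta=2\sin(\pi/q),\qquad\Gamma=\sqrt{k\theta},\qquad h=\Gamma/k.$$
Since $q\ge2$ and $4/q\le\theta\le2\pi/q$,
$$2\le\Gamma\le C(1+m/\sqrt n),\qquad\theta\ge2/m,\qquad\theta^{-2}\le q^2\le n.$$
For $1\le j\le k$, let $\rho_j=e^{jh}/(H\theta^2)$. If $\rho_k>1$, then $He^{-\Gamma}<n$, and the bound $cn/m$ already suffices.

Otherwise take $k$ disjoint rings of size $q$. Ring $j$ advances with probability $\rho_j$ and has reward $\cos(2\pi x/q)$. Let $e_j$ be the unit vector proportional to $e^{2\pi\mathrm ix/q}$ on ring $j$. Its eigenvalue under $T$ is $\zeta_j=\gamma(1-\rho_j+\rho_je^{2\pi\mathrm i/q})$. Using $\gamma\ge\frac12$ and $|\zeta_j|^2=\gamma^2(1-\rho_j(1-\rho_j)\theta^2)$, we obtain
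$$1-|\zeta_j|^2\le3\rho_j\theta^2\le\frac{3e^\Gamma}H,\qquad\frac1{2H\theta}\le|1-\zeta_j|\le\frac{3e^\Gamma}{H\theta},\qquad|\zeta_i-\zeta_j|\ge\frac\theta2|\rho_i-\rho_j|.$$
Since $|\rho_i-\rho_j|\ge h|i-j|\sqrt{\rho_i\rho_j}$ and $\theta/h=\Gamma$,
$$\Big|\frac{1-\zeta_i\bar\zeta_j}{\zeta_i-\zeta_j}\Big|^2=1+\frac{(1-|\zeta_i|^2)(1-|\zeta_j|^2)}{|\zeta_i-\zeta_j|^2}\le1+\frac{36\Gamma^2}{(i-j)^2}.$$
By the product formula for $\sinh$, the product of these factors over $i\ne j$ is at most $e^{12\pi\Gamma}$.

Project $v_\infty-v_\ell$ onto the span of the $e_j$. As $T$ is normal, the result is $z_\ell=\sum_jc_j\zeta_j^\ell e_j$, where $c_j=\langle e_j,r\rangle/(1-\zeta_j)$ and $|\langle e_j,r\rangle|^2\ge1/(4k)$. The Gramian $W=\sum_{\ell\ge0}z_\ell z_\ell^*$ has entries $c_i\bar c_j/(1-\zeta_i\bar\zeta_j)$. Cauchy's determinant formula gives
$$(W^{-1})_{jj}=\frac{1-|\zeta_j|^2}{|c_j|^2}\prod_{i\ne j}\Big|\frac{1-\zeta_i\bar\zeta_j}{\zeta_i-\zeta_j}\Big|^2\le\frac{108k\,e^{(3+12\pi)\Gamma}}{H^3\theta^2}.$$

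Within the span of the $e_j$, let $Q$ project onto the orthogonal complement of the image of $\mathcal U$. Then $\operatorname{rank}Q\ge m$ and $\|Qz_\ell\|\le2\delta$. By Cauchy–Schwarz and $\Gamma\ge2$,
$$\sum_{\ell\ge0}\|Qz_\ell\|^2=\operatorname{tr}(QW)\ge\frac{m^2}{\operatorname{tr}W^{-1}}\ge H^3\theta^2e^{-44\Gamma}.$$
Also $\|z_\ell\|\le2H\theta\gamma^\ell$. The depths $\ell\ge23H\Gamma$ therefore contribute at most $4H^3\theta^2e^{-46\Gamma}$, which is less than half of this lower bound. Hence $96H\Gamma\delta^2\ge\frac12H^3\theta^2e^{-44\Gamma}$, and
$$\delta\ge cH\theta e^{-23\Gamma}\ge\frac{cH}m\,e^{-Cm/\sqrt n}.$$
This completes the proof of Theorem 4.1. ∎

### C.4 Proof of Corollary 4.2

Let $X=H/(\epsilon\sqrt n)$.

*Upper bound.* A context with $n$ tokens is exact. Taking a snapshot whenever the discounted weight since the previous one exceeds $\epsilon$ uses at most $H/\epsilon$ tokens. For the third term, take $m=\lceil C'(n/\epsilon+\sqrt n\log(2+X))\rceil$. If $m>n/4$, use $n$ tokens. Otherwise Theorem 4.1 bounds the error by
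$$\frac{C\epsilon}{C'}\big(1+2X(2+X)^{-cC'}\big),$$
which is at most $\epsilon$ for a large constant $C'$.

*Lower bound.* Suppose $m$ tokens achieve error $\epsilon$. If $m>\min\{n,H\}/8$, we are done. Otherwise Instances II and III give $\epsilon\ge cH_C/m$. So either $m\ge cH/\epsilon$, or both $m\ge cn/\epsilon$ and $xe^{Cx}\ge cX$ hold, where $x=m/\sqrt n$. The last inequality gives $x\ge cX$ if $x\le1$, and $x\ge c\log(2+X)$ otherwise. Each case implies the claim.

Instances II and III have $\|r\|_\infty\le1$, and $\|\cdot\|_\infty\ge\|\cdot\|_\mu$. The lower bound therefore holds in the maximum norm too. ∎

## Appendix D. Execution

We use the parameters of Appendix B, with $H\ge n$ and $\|r\|_\infty\le1$. For an arbitrary $P$, put $\mu^\top=(nH)^{-1}\mathbf 1^\top(I-T)^{-1}$. This probability vector is admissible and satisfies $\mu_i\ge1/(nH)$. Hence $\|f\|_\infty\le\sqrt{nH}\,\|f\|_\mu$.

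Let $\Pi$ be the $\mu$-orthogonal projection onto the subspace $\mathcal U$ of Proposition B.1. Define the projected TD recurrence
$$\tilde v_{t_0}=\Pi\bar v_{t_0},\qquad\tilde v_{\ell+1}=\Pi(r+T\tilde v_\ell)\quad(\ell\ge t_0).\tag{6}$$

**Lemma D.1.** For all $\ell\ge t_0$, we have $\|\tilde v_\ell-\bar v_\ell\|_\infty\le CH^{5/2}e^{-\Lambda}$.

*Proof.* We use the contraction argument for projected TD (Tsitsiklis and Van Roy, 1997). The vector $v_{j+1}-r-Tv_j$ equals $0$ for $j\ge0$ and $-r$ for $j<0$. By (F1), for $\ell\ge t_0$,
$$\|\bar v_{\ell+1}-r-T\bar v_\ell\|_\mu\le\sum_{j>\ell}|\kappa_b(j)|\le Ce^{-N}\le C\eta.$$
Together with Proposition B.1, this gives
$$\|\bar v_{\ell+1}-\tilde v_{\ell+1}\|_\mu\le C\eta+\sqrt\gamma\,\|\bar v_\ell-\tilde v_\ell\|_\mu.$$
The initial error is at most $C\eta$, so every error is at most $CH\eta$. Multiply by $\sqrt{nH}$. ∎

*Proof of Theorem 4.3.* The depth-counter executor adds stored vectors at public depths. The time-invariant executor has blocks $X,Y$. It adds $Xz$ to the output and updates $z\mapsto[I+(Y-X)^\top X]z$. If $X$ has full column rank, the choice $Y=X+X(X^\top X)^{-1}(R-I)^\top$ realizes any update matrix $R$.

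Taking $X=I$ and $R=T$ gives an exact context with $n$ tokens. This covers $\epsilon\le1$. If $H<n$, the at most $H/\epsilon$ snapshots of Appendix C.4 suffice.

In the remaining case, take $\Lambda=C'(\sqrt n/\epsilon+\log2H)$. If $\Lambda>\sqrt n/2$, use the exact context. Otherwise, before depth $t_0$, hold snapshots of $v$ at spacing $\lceil1/b\rceil$. This uses $O(\sqrt n)$ tokens and has error at most $1/b$. One more token moves the output to $\tilde v_{t_0}$.

From then on, the increments of (6) evolve under the fixed map $\Pi T$ on $\mathcal U$, which the time-invariant executor realizes. By (4) and Lemma D.1, the error is at most $C\sqrt n/\Lambda+CH^{5/2}e^{-\Lambda}$. This is at most $\epsilon$ for large $C'$. There are $O(\Lambda\sqrt n)$ tokens, each of width $O(n)$. ∎

## Appendix E. Proof of the Bit Law

In this appendix, $\tilde O$ hides powers of $\mathcal L=\log(2nH+1/\epsilon)$.

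### E.1 A Sketch of the Increments

The following lemma combines Maurey's sampling argument with sparsified repeated squares, an idea used by Peng and Spielman (2014) for linear systems.

**Lemma E.1.** Let $0<\delta\le1$ and $\|r\|_\infty\le1$. A code of $O(n\delta^{-2}\log^C(2nH/\delta))$ bits determines vectors $x'_j$ with $\|x'_j-x_j\|_\infty\le\delta$ for all $j\ge0$. It therefore determines every $v_\ell-v_{\ell'}$ within $\delta|\ell-\ell'|$.

*Proof.* Let $L=\lceil H\log(1/\delta)\rceil+2$ and $J=\lceil\log_2L\rceil$. For $j\ge L$, set $x'_j=0$.

For $0\le i<J$, let each row of $Q_i$ be the empirical distribution of $k$ independent samples from the same row of $P^{2^i}$. Take $k=\lceil CJ^2\delta^{-2}\log(2nJL)\rceil$. By Hoeffding's inequality and a union bound, some choice of samples satisfies
$$\|(Q_i-P^{2^i})P^jr\|_\infty\le\delta/(2J)\qquad(i<J,\ j<L).$$
Store these $nJk$ samples and $r$ rounded to within $\delta/2$.

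To decode $x'_j$, apply to the rounded reward the matrices $Q_i$ selected by the binary digits of $j$, and multiply by $\gamma^j$. Each $Q_i$ is nonexpansive in the maximum norm. Each factor therefore increases the error by at most $\delta/(2J)$. ∎

### E.2 The Upper Bound

Rounding the model uses $\tilde O(n^2)$ bits. Rounding the iterates through depth $L'=\lceil H\log(4H/\epsilon)\rceil$ uses $\tilde O(nH)$ bits. These are the two codes of Zhao et al. (2026, Appendix C.2). We add two more.

**The term $(H/\epsilon)^{2/3}$.** We may assume $\epsilon\ge H^{-1/2}$, since otherwise this term exceeds $H$. Put $w=\lceil H^{1/3}\epsilon^{2/3}\rceil$. Store every $w$th iterate through depth $L'$ to within $\epsilon/4$. Fill the gaps using Lemma E.1 with $\delta=\epsilon/(2w)$. Beyond $L'$, the values move by at most $\epsilon/4$. The cost is
$$\tilde O\big(n(H/w+w^2/\epsilon^2)\big)=\tilde O\big(n(H/\epsilon)^{2/3}\big).$$

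**The term $\sqrt n+(n/\epsilon)^{2/3}$.** We may assume $H\ge n$. Take $\Lambda=C'\mathcal L+n^{-1/2}(n/\epsilon)^{2/3}$. If $\Lambda>\sqrt n/2$, the rounded model is already small enough.

Otherwise store (6) in a $\mu$-orthonormal basis of $\mathcal U$, together with that basis. This takes $O(n^{3/2}\Lambda)$ numbers, each of size $O(H)$. The update matrix has norm at most $1-1/(2H)$. Rounding each number to $O(\mathcal L)$ bits keeps its norm below $1-1/(4H)$ and changes all outputs by at most $\epsilon/4$. By Lemma D.1 with $C'$ large, we recover $\bar v_\ell$ within $\epsilon/2$ for $\ell\ge t_0$.

Also store the sketch of Lemma E.1 with $\delta=\min\{1,cb\epsilon\}$. We have
$$v_\ell-\bar v_\ell=\sum_j\kappa_b(j)(v_\ell-v_{\ell-j}).$$
By (F1), the sketch gives this difference within $C\delta/b\le\epsilon/2$. For $\ell<t_0$, store $O(\sqrt n)$ rounded snapshots at spacing $\lceil1/b\rceil$ and fill the gaps with the same sketch.

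Since $b\ge n^{-1/3}\epsilon^{-2/3}$, we have $\delta^{-2}=O(1+(n/\epsilon)^{2/3})$. The total cost is $\tilde O\big(n(\sqrt n+(n/\epsilon)^{2/3})\big)$. ∎

### E.3 The Lower Bound

Taking $P=I$ and $r\in\{\pm1\}^n$ shows that $B_n^*\ge n$.

Next take the ring of Lemma C.1, with $q\le n/4$ a multiple of $K$. Add one absorbing state, and call the remaining states *sources*. There are at least $n/2$ sources. All added states have reward zero.

By the Gilbert–Varshamov bound, there are $2^{cK}$ words in $\{0,1\}^K$ with pairwise Hamming distance at least $K/4$. Assign one such word $\omega$ to each source. That source moves to ring state $aq/K$ with probability $\omega_a/K$, for $0\le a<K$, and is otherwise absorbed.

Suppose two systems assign different words to some source. Let $d$ be their difference, and put $\hat d_k=\sum_ad_ae^{2\pi\mathrm ika/K}$. At that source, the two values of $v_\infty-v_{\ell+1}$ differ by
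$$\gamma\sum_{1\le|k|\le K}c_k\,\frac{\hat d_k}K\,\zeta_k^\ell .$$
Parseval's identity gives $\sum_{k=1}^K|\hat d_k/K|^2\ge\frac14$. By Lemma C.1, the difference is at least $c\tau K^{-3/2}$ in absolute value at some depth. If the two systems shared a code, it would be at most $4\epsilon$. Therefore
$$B_n^*\ge cnK\qquad\text{whenever }\epsilon\le c'\tau K^{-3/2}.$$

We apply this twice. Each time, $K$ is the largest power of two below a small constant multiple of the stated target. If there is no such power, the bound $B_n^*\ge n$ suffices.

1. Let $n_0=\min\{n,H\}$, with target $\Phi_1=\min\{n_0,(n_0/\epsilon)^{2/3}\}$. Let $\tau=q$ be the largest multiple of $K$ not exceeding $n_0/4$.
2. For $H\ge n$, use the target $\Phi_2=\min\{\sqrt n,(H/\epsilon)^{2/3}\}$. Let $q$ be the largest multiple of $K$ not exceeding $n/4$, and let $\tau=\lfloor H\rfloor$. Then $q\ge n/8\ge C_3K^2$.

If $H<n$, then $\Phi=\Phi_1$. If $H\ge n$, then $\Phi\le2\max\{\Phi_1,\Phi_2\}$. This proves Theorem 4.4. ∎

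## Appendix F. Scope and Limitations

**What is optimal.** Theorem 4.1 is sharp up to absolute constants, including the constant in the exponent, and Corollary 4.2 is sharp up to a constant factor. Theorem 4.4 leaves polylogarithmic factors open. For fixed $\gamma$ and $\epsilon\to0$, the bit law of Zhao et al. (2026) is more precise.

**Computational model.** Theorem 4.3 uses existing attention executors with a switch at a public depth. Its encoder uses matrix functions and a singular value decomposition, and we have not compiled it into attention heads. The bit codes are offline codes. The constants are not optimized, and we report no experiments.

**Setting.** All results concern tabular evaluation of a fixed policy with a fixed reward. They measure error against the TD trajectory of the given model and do not address the statistical error of that model.
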